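# Sharp Limits of Zero-Shot Geometry Transfer for Heat-Kernel Spectral Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

An intrinsic neural operator can be trained on one Riemannian metric and evaluated on another, because its linear layers are functions of the Laplacian. We determine how much accuracy can be guaranteed after this transfer. We consider a linear layer approximating the shifted Hodge resolvent on a closed oriented manifold of dimension $d\ge2$. Its multiplier is a heat-kernel average whose density lies between zero and twice that of the resolvent. Suppose its error is at most a small $\varepsilon=e^{-L}$ on $n\le L$ optimally chosen metrics in a small $C^r$ ball. We prove that the worst-case error over the ball is $\exp(-\Theta(n\log(eL/n)))$ for $d=2$ and $\exp(-\Theta(n^{2/d}L^{1-2/d}))$ for $d\ge3$. In particular, no fixed number of training geometries gives a Hölder guarantee. The same law gives the minimax risk of learning such a multiplier from noisy samples. For fixed training geometries with regular spectra we find the leading constant in the exponent. Training on the square flat torus guarantees only $\exp(-\Theta(\sqrt{\log\log(1/\varepsilon)}))$ on a metric with a new eigenvalue. Training on finitely many round spheres does not guarantee convergence at all.

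**Keywords:** neural operators, spectral multipliers, geometry transfer, minimax lower bounds, Müntz condition, Weyl law

## 1 Introduction

Shape optimization and uncertainty quantification require the same partial differential equation to be solved on one geometry after another. Operator learning replaces repeated solves by a trained map between function spaces (Kovachki et al., 2023). For linear operators of Sobolev smoothness on a fixed domain, the minimax error decays polynomially in the number of samples (Chen and Sanz-Alonso, 2026). Much less is known when the test geometry is absent from the training data.

Spectral architectures suit this setting because their weights do not refer to a particular geometry. Heat diffusion is the basic layer of DiffusionNet (Sharp et al., 2022), of tangent bundle networks (Battiloro et al., 2023), and of vector heat networks (Gao et al., 2024). The Gauge-Equivariant Intrinsic Neural Operator (GINO) of Cheng (2026) learns multipliers $m(\Delta_H)$ of the Hodge Laplacian, with heat-kernel averages as one representation. In Experiment E3 of that paper, a model trained on the square torus stays accurate on anisotropic tori without retraining.

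The existing guarantees leave a gap. Theorem 4.4 of Cheng (2026) holds for every metric, but it requires $m$ to be accurate on a whole interval, and a training loss sees $m$ only on the training spectra. Theorems 5.1 and 5.3 there bound the test error by the training error plus a multiple of $\|g-\tilde g\|_{C^r}$. Related perturbation bounds are known for graph and manifold filters (Levie et al., 2021; Wang et al., 2021). The perturbation term does not shrink as training improves.

In this work we ask how far better training, or more training geometries, can reduce that term. For heat-kernel multipliers, this is a problem of analytic continuation from a discrete set. Uniqueness is governed by the classical Müntz–Blaschke condition (Borwein and Erdélyi, 1995). Brown and Grabovsky (2024) found the sharp Hölder law for extrapolating completely monotone functions from an interval, and Hovsepyan (2021) treated a fixed finite set of nodes. Daudé et al. (2018) used Müntz approximation to obtain logarithmic stability for a Laplace transform sampled at frequencies of a Laplacian. In operator learning, the closest result we know is the impossibility of zero-shot super-resolution (Subedi and Tewari, 2026), where the grid changes and the metric does not.

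Our main result, Theorem 5.3, gives matching bounds on the exponent of the transfer error, jointly in the training error and the number of geometries. It holds for linear layers in the bounded heat-kernel class of Definition 2.1, near any metric in any dimension $d\ge2$. Theorem 5.4 extends the law to arbitrary learning algorithms under Gaussian noise. Theorem 6.1 gives exact constants for the square torus and for regular spectra. Section 7 shows that minimum-norm training exhibits the slow transfer on the torus and the failure on the sphere.

## 2 Problem Setup and Transfer Error

### 2.1 Geometric and Spectral Setting

Let $\mathcal M$ be a closed, connected, oriented manifold of dimension $d\ge2$. Put $\beta=d/2$ and fix $\alpha>0$. All metrics are smooth. On 1-forms let
$$\mathcal L_g=\Delta_{H,g}+\alpha I,\qquad \mathcal S_g=\mathcal L_g^{-1},\qquad Z(g)=\operatorname{spec}\mathcal L_g\subset[\alpha,\infty).$$
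We regard $Z(g)$ as a set, **without multiplicities**. For a set $Z$, write $N_Z(t)=|Z\cap(0,t]|$.

Fix a metric $g_0$ and an integer $r\ge0$. Let $\mathcal G$ be the set of metrics in an open $C^r$ ball about $g_0$, small enough that $g_0/2\le g\le2g_0$ on $\mathcal G$.

We use two standard facts. The scalar eigenvalues $0=\mu_0<\mu_1\le\cdots$ of a metric satisfy
$$\#\{k:\mu_k\le t\}=\kappa(g)t^\beta+O(t^{\beta-1/2}),\qquad \kappa(g)=\frac{\operatorname{Vol}(g)}{(4\pi)^{\beta}\,\Gamma(\beta+1)} \tag{2.1}$$
(Hörmander, 1968). Each positive $\mu_k$ is an eigenvalue of $\Delta_{H,g}$, and for $d=2$ there are no other positive eigenvalues. Next, Weyl's law for $\Delta_{H,g_0}$ and the comparability of Hodge eigenvalues for uniformly equivalent metrics (Dodziuk, 1982) give
$$N_{Z(g)}(t)\le Ct^\beta\qquad(g\in\mathcal G,\ t>0). \tag{2.2}$$

### 2.2 Heat-Kernel Multipliers and the Target Operator

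**Definition 2.1 (Bounded heat-kernel class).** The class $\mathcal H$ consists of the multipliers
$$m(\lambda)=\int_0^\infty a(t)e^{-t\lambda}\,dt,\qquad 0\le a(t)\le2e^{-\alpha t}.$$

This is the representation (3.5) of Cheng (2026), with the resolvent multiplier $m_\star(\lambda)=(\lambda+\alpha)^{-1}$ at the centre of the class. Every $m\in\mathcal H$ is completely monotone and holomorphic for $\operatorname{Re}\lambda>-\alpha$. On $[0,\infty)$ it satisfies $|m|\le2/\alpha$ and $|m'|\le2/\alpha^2$. Our examples are therefore uniformly smooth.

The *residual* of $m$ is
$$F_m(z)=z\,m(z-\alpha)-1=z\int_0^\infty b(t)e^{-tz}\,dt,\qquad b=e^{\alpha t}a-1.$$
Membership in $\mathcal H$ means $|b|\le1$, so
$$|F_m(z)|\le |z|/\operatorname{Re}z\qquad(\operatorname{Re}z>0). \tag{2.3}$$

### 2.3 Transfer Objective

We measure accuracy by the worst relative energy error,
$$\operatorname{Err}_g(m)=\|\mathcal L_g\,m(\Delta_{H,g})-I\|_{L^2\to L^2}=\sup_{z\in Z(g)}|F_m(z)|.$$
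For spectral Sobolev norms this equals $\|m(\Delta_{H,g})-\mathcal S_g\|_{H^{s-1}\to H^{s+1}}$ up to factors depending only on $\alpha$.

Given training metrics $g_1,\dots,g_n$, put $Z=\bigcup_iZ(g_i)$ and define
$$\omega(Z,\tilde g;\varepsilon)=\sup\Big\{\operatorname{Err}_{\tilde g}(m):m\in\mathcal H,\ \sup_Z|F_m|\le\varepsilon\Big\},$$
$$\mathcal E(n,\varepsilon)=\inf_{g_1,\dots,g_n\in\mathcal G}\ \sup_{\tilde g\in\mathcal G}\ \omega(Z,\tilde g;\varepsilon).$$
Thus $\mathcal E$ is the best guarantee that training error $\varepsilon$ on $n$ geometries can provide. Throughout, $0<\varepsilon<1$, $L=\log(1/\varepsilon)$, and
$$\Phi_d(n,L)=\begin{cases}n\log(eL/n),& d=2,\ n\le L,\\ n^{2/d}L^{1-2/d},& d\ge3,\ n\le L,\\ L,& n>L.\end{cases}$$
This function is nondecreasing in $n$ and at most $L$. Multiplying $L$ by a constant changes it by a bounded factor.

## 3 Propagation of Accuracy from a Discrete Spectrum

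This section develops the analytic tools. They are expressed through the Green kernel of the right half-plane,
$$G(u,v)=\log\frac{u+v}{|u-v|}\qquad(u,v>0).$$
We have $G(u,v)\ge2u/v$ for $u<v$, and $G(u,v)=2u/v+O(u^3/v^3)$ for $u\le v/2$.

### 3.1 Multipliers Hidden from the Training Data

**Lemma 3.1 (Prescribed zeros).** *For each finite $W\subset(0,\infty)$ and each $\tau\ge0$, there is $m\in\mathcal H$ with*
$$|F_m(z)|=\frac{2z}{(1+z)^2}\exp\Big(-\tau z-\sum_{w\in W}G(z,w)\Big)\qquad(z>0). \tag{3.1}$$
*In particular, the choice $W=Z\cap(0,R]$, $\tau=L/R$ gives $\sup_Z|F_m|\le\varepsilon$.*

*Proof.* The function
$$h(z)=\frac{2e^{-\tau z}}{(1+z)^2}\prod_{w\in W}\frac{w-z}{w+z}$$
belongs to the Hardy space $H^2$ of the right half-plane and is real on $(0,\infty)$. By the Paley–Wiener theorem it is the Laplace transform of a real function $b$. Fourier inversion gives $|b|\le(2\pi)^{-1}\int|h(iy)|\,dy=1$. Take $F_m(z)=zh(z)$. For the last assertion, $F_m$ vanishes on $W$ and $|F_m|\le e^{-L}$ beyond $R$. ∎

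### 3.2 An Interpolation Estimate

For a nonempty finite set $W$, put $P(W)=\max_{w\in W}\sum_{v\in W\setminus\{w\}}G(w,v)$.

**Lemma 3.2 (Propagation to lower frequencies).** *Let $m\in\mathcal H$ satisfy $|F_m|\le\varepsilon$ on $W$. For $0<y\le\min W$ and $0<\theta<1$,*
$$|F_m(y)|\le\frac1\theta\Big[\exp\Big(-2(1-\theta)y\sum_{w\in W}\frac1w\Big)+\varepsilon|W|e^{P(W)}\Big].$$

*Proof.* We may assume $y\notin W$. Put $\eta=\theta y$, and write $y'=y-\eta$ and $w'=w-\eta$. Define
$$H(\zeta)=\frac{\eta F_m(\zeta+\eta)}{\zeta+\eta},\qquad B(\zeta)=\prod_{w\in W}\frac{\zeta-w'}{\zeta+w'}.$$
By (2.3), $|H|\le1$ on the closed right half-plane. Also $|H(w')|\le\varepsilon$. Applying the residue theorem to $2y'H(\zeta)/\big(B(\zeta)(\zeta^2-y'^2)\big)$ gives
$$\frac{H(y')}{B(y')}+\sum_{w\in W}\frac{H(w')}{B'(w')}\,\frac{2y'}{w'^2-y'^2}=\frac1\pi\int_{\mathbb R}\frac{H(it)}{B(it)}\,\frac{y'\,dt}{t^2+y'^2}.$$
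The right side has modulus at most one.

Since $G(w',v')\le G(w,v)$, we have $|B'(w')|\ge e^{-P(W)}/(2w')$. Also $|B(y')|\le(w'-y')/(w'+y')$ for every $w$. After multiplication by $B(y')$, each term of the sum therefore has modulus at most
$$\varepsilon e^{P(W)}\frac{4w'y'}{(w'+y')^2}\le\varepsilon e^{P(W)}.$$
Finally, $|B(y')|\le\exp(-2y'\sum_w1/w)$ and $H(y')=\theta F_m(y)$. ∎

**Definition 3.3 (Block).** Let $A\ge1$. A nonempty finite set $W\subset[T,AT]$ is an *$A$-block at scale $T$* if $\sum_{w\ne v}G(w,v)\le A|W|^2$, where the sum is over ordered pairs in $W$.

**Lemma 3.4 (Block estimate).** *Let $W$ be an $A$-block at scale $T$.*

*(a) For each integer $1\le q\le|W|$, there is $W'\subset W$ with $q/2\le|W'|\le q$ and $P(W')\le4Aq$.*

*(b) If $m\in\mathcal H$ and $|F_m|\le\varepsilon$ on $W$, then*
$$|F_m(y)|\le C_A\exp\Big(-c_A\frac yT\min\{|W|,L\}\Big)\qquad(0<y\le T).$$

*Proof.* (a) The case $q=1$ is trivial. Otherwise, the mean of $G$ over distinct pairs is at most $2A$. By averaging, some $q$-element subset has pair sum at most $2Aq^2$. At least half of its points have row sum at most $4Aq$, and we keep those points.

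(b) If $L<10A$, use $|F_m(y)|\le1$. Otherwise apply (a) with $q=\min\{|W|,\lfloor L/(10A)\rfloor\}$. Then $|W'|e^{P(W')}\le e^{5Aq}\le e^{L/2}$, and $\sum_{W'}1/w\ge q/(2AT)$. Apply Lemma 3.2 with $\theta=1/2$. ∎

### 3.3 Blocks inside a Spectrum

**Lemma 3.5 (High frequencies on any geometry).** *If $m\in\mathcal H$ and $\operatorname{Err}_g(m)\le\varepsilon$, then*
$$|F_m(y)|\le C_g\exp(-c_g\min\{\sqrt y,L\})\qquad(y>0).$$

*Proof.* It suffices to treat large $y$. By (2.1), every subinterval of $[y,2y]$ of length $C\sqrt y$ meets $Z(g)$. Divide $[y,2y]$ into $2q$ equal parts, where $q=\lfloor\sqrt y/(2C)\rfloor$. Choose a point $w_i\in Z(g)$ in every second part. Then $G(w_i,w_j)\le\log(8q/|i-j|)$, and these bounds sum to $O(q^2)$. The points form a block at scale $y$, so Lemma 3.4(b) applies. ∎

**Definition 3.6 (Regular spectrum).** For $\kappa>0$, a set $Z\subset(0,\infty)$ is *$\kappa$-regular* if $N_Z(t)=\kappa t^\beta+O(t^{\beta-1/2})$ and $\operatorname{dist}(z,Z\setminus\{z\})\ge\exp(-z^{1/4})$ for all large $z\in Z$.

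Regularity is preserved by a positive shift and by changing finitely many points.

**Lemma 3.7 (Nearby points of a regular spectrum).** *If $Z$ is regular, then for $0<h\le1$ and all large $z\in Z$,*
$$\sum_{v\in Z,\ 0<|v-z|\le hz}G(z,v)\le Cz^\beta\big(h\log(e/h)+z^{-1/4}\big). \tag{3.2}$$
*In particular, for a fixed $A$ and all large $T$, the set $Z\cap[T,2T]$ is an $A$-block with $\asymp T^\beta$ points.*

*Proof.* Group the points by $j=\lfloor|v-z|/\sqrt z\rfloor$. Each group has $O(z^{\beta-1/2})$ members. For $j=0$ we have $G\le\log(3z)+z^{1/4}$. For $j\ge1$ we have $G\le\log(3\sqrt z/j)$, and these bounds sum to at most $h\sqrt z\log(3e/h)$. The last assertion follows by taking $h=1$. ∎

## 4 Metrics with Regular Spectra

This auxiliary section supplies training metrics for the upper bounds. The lower bounds do not use it.

### 4.1 Flat Tori

**Lemma 4.1 (Almost every flat torus).** *For almost every constant metric $g$ on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, the set $Z(g)$ is $\kappa(g)/2$-regular.*

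*Proof.* The eigenvalues are $k^\top\mathsf Ak$ for $k\in\mathbb Z^d$, where $\mathsf A=g^{-1}$. If $k'\ne\pm k$, then $kk^\top-k'k'^\top$ is a nonzero integer matrix. Within a compact set of matrices $\mathsf A$, the inequality $|k^\top\mathsf Ak-k'^\top\mathsf Ak'|\le|k|^{-3d}$ therefore holds on a set of measure $O(|k|^{-3d})$. These measures are summable over pairs with $|k'|\le|k|$. By Borel–Cantelli, for almost every $\mathsf A$ the large eigenvalues are polynomially separated and each comes from a single pair $\pm k$. Now use (2.1). ∎

### 4.2 General Manifolds

Generic metrics have simple scalar spectrum (Uhlenbeck, 1976). We need a crude quantitative version, which follows from the eigenvalue-counting argument of Combes, Germinet and Klein (2009).

**Lemma 4.2 (Spacing).** *Some $g_*\in\mathcal G$ satisfies $\mu_{k+1}-\mu_k\ge\exp(-5\log^2k)$ for all large $k$. Its positive scalar eigenvalues therefore form a $\kappa(g_*)$-regular set.*

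*Proof.* Let $(\varphi_l)_{l\ge1}$ be an ordered real orthonormal scalar eigenbasis of $g_0$. With independent standard Gaussians $\xi_l$, put
$$\phi=c_0\sum_l e^{-\log^2l}\xi_l\varphi_l.$$
Each $C^p$ norm of $\varphi_l$ grows polynomially in $l$, so $\phi$ is almost surely smooth. For small $c_0$, the metric $e^{2\phi}g_0$ lies in $\mathcal G$ with positive probability.

Set $t=c_0e^{-4\log^2k}$ and $\gamma=tk^{-B}$. We shall find integers $B,p$ such that, for every $H$,
$$\mathbb P\big(\|\phi\|_{C^p}\le H,\ \ \mu_{k+1}(e^{2\phi}g_0)-\mu_k(e^{2\phi}g_0)\le\gamma\big)=O_H(k^{-2}). \tag{4.1}$$
Borel–Cantelli, applied for each integer $H$, then proves the lemma. Below, $k$ is large and constants may depend on $H$ and $B$. Exponents written $O(1)$ depend only on $d$.

*Step 1: conditioning.* In law, $\phi=\phi'+\psi$ with independent summands, where $\psi=t\sum_{l\le k^2}\xi'_l\varphi_l$. Outside an event of probability $O(e^{-k})$, all $|\xi'_l|\le k$. Then $\|\psi\|_{C^2}\le tk^{O(1)}$ and $\|\psi\|_{C^p}\le1$. We may therefore condition on $\phi'$ with $\|\phi'\|_{C^p}\le H+1$. Let $g=e^{2\phi'}g_0$, with nonnegative scalar Laplacian $\Delta$.

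By min–max, $\mu_k(g)\asymp k^{2/d}$ and $|\mu_k(e^{2\psi}g)-\mu_k(g)|\le tk^{O(1)}$. So there is a grid of at most $k^{B+O(1)}$ values $E\asymp k^{2/d}$, independent of $\psi$, such that a gap of size at most $\gamma$ puts two eigenvalues within $2\gamma$ of a grid point. Fix one grid point $E$.

*Step 2: reduction to a matrix.* Put $a=(d-2)/2$ and $D=a\Delta+2E$. The conformal change formula gives
$$e^{(a+2)\psi}(\Delta_{e^{2\psi}g}-E)u=\big(\Delta-a(\Delta\psi)+a^2|d\psi|^2-Ee^{2\psi}\big)(e^{a\psi}u).$$
The terms of order at least two in $\psi$ have size at most $t^2k^{O(1)}=o(\gamma)$. Two eigenvalues within $2\gamma$ of $E$ thus yield a two-dimensional space of functions $v$ with
$$\|(\Delta-E-(D\psi))v\|_{L^2}\le C\gamma\|v\|_{L^2}.$$

Let $\Pi$ be the spectral projector of $\Delta$ for $[E-1,E+1]$. Let $u_1,\dots,u_N$ be a real orthonormal eigenbasis of its range, so $N=O(k)$. On the two-dimensional space,
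$$\|(I-\Pi)v\|\le\|(\Delta-E)v\|\le tk^{O(1)}\|v\|.$$
Hence $\Pi$ is injective there, and $\|\Pi(\Delta-E-(D\psi))\Pi v\|\le C\gamma\|\Pi v\|$. It follows that the symmetric matrix
$$\Delta|_{\operatorname{ran}\Pi}-\mathsf T\psi,\qquad(\mathsf T\psi)_{ij}=\int\psi\,D(u_iu_j)\,d\mathrm{vol}_g, \tag{4.2}$$
has two eigenvalues within $C\gamma$ of $E$.

*Step 3: rank-one directions.* Write $d\mathrm{vol}_g=\chi\,d\mathrm{vol}_{g_0}$ and $\mathbf u(x)=(u_i(x))_{i\le N}$. By the maximum principle, the functionals $\ell_x(f)=(D^{-1}(f/\chi))(x)$ are uniformly bounded on $C^0$. Define
$$\psi_x=\sum_{l\le k^2}\ell_x(\varphi_l)\varphi_l,\qquad f_{ij}=\chi D(u_iu_j).$$
Then $\|\psi_x\|_{L^2(g_0)}\le k^{O(1)}$. If $Q$ is the $L^2(g_0)$-orthogonal projector onto $\operatorname{span}\{\varphi_l:l\le k^2\}$, then
$$(\mathsf T\psi_x)_{ij}=\ell_x(Qf_{ij}),\qquad\ell_x(f_{ij})=u_i(x)u_j(x).$$

Take $q=d(B+4)$ and $p=q+4$. Elliptic regularity gives $\|u_i\|_{H^j}\le Ck^{j/d}$ for $j\le q+2$, and in particular $\|u_i\|_{C^0}\le Ck$. The Sobolev product estimate then gives $\|f_{ij}\|_{H^q}\le Ck^{2+q/d}$. The eigenvalues discarded by $Q$ are at least $ck^{4/d}$, so
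$$\|(I-Q)f_{ij}\|_{C^0}\le C\|(I-Q)f_{ij}\|_{H^d}\le Ck^{2(d-q)/d}k^{2+q/d}=Ck^{-B}.$$
Thus $\mathsf T\psi_x=\mathbf u(x)\mathbf u(x)^\top+O(k^{-B})$ entrywise.

Choose $x_1,\dots,x_N$ maximizing $|\det(\mathbf u(x_1),\dots,\mathbf u(x_N))|$, and put $\mathbf v_j=\mathbf u(x_j)$. By Cramer's rule, each $\mathbf u(x)$ is a combination of the $\mathbf v_j$ with coefficients in $[-1,1]$. Cauchy–Schwarz and integration in $x$ give
$$I\le N\operatorname{Vol}(g)\sum_j\mathbf v_j\mathbf v_j^\top. \tag{4.3}$$

*Step 4: counting eigenvalues.* Let $s=t(1+\sum_j\|\psi_{x_j}\|_{L^2(g_0)}^2)^{-1/2}$, so that $tk^{-O(1)}\le s\le t$. Comparing covariances shows that, in law, $\psi=\psi'+s\sum_j\zeta_j\psi_{x_j}$, where the $\zeta_j$ are independent standard Gaussians independent of $\psi'$. Outside an event of probability $O(e^{-k})$, the matrix (4.2) is within $\gamma k^{O(1)}$ of
$$\mathsf H=\Delta|_{\operatorname{ran}\Pi}-\mathsf T\psi'-s\sum_j\zeta_j\mathbf v_j\mathbf v_j^\top.$$
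It remains to bound $\mathbb P(n_J\ge2)$, where $n_J$ counts eigenvalues of $\mathsf H$ in a fixed interval $J$ of length $\gamma k^{O(1)}$.

Rank-one spectral averaging (Combes et al., 2009, Eq. (2.2)) states that $\mathbb E_{\zeta_j}\langle\mathbf v_j,\mathbf 1_J(\mathsf H)\mathbf v_j\rangle\le|J|/s$, whatever the values of the other variables. By (4.3),
$$\mathbb E\,n_J\le\pi_J:=N^2\operatorname{Vol}(g)|J|/s\le k^{-B+O(1)}.$$
Let $n_J^{(j)}$ be the count after $\zeta_j$ is replaced by an independent copy. Interlacing gives $n_J-1\le n_J^{(j)}$. Therefore
$$\mathbb E\,n_J(n_J-1)\le N\operatorname{Vol}(g)\sum_j\mathbb E\big[\langle\mathbf v_j,\mathbf 1_J(\mathsf H)\mathbf v_j\rangle\,n_J^{(j)}\big]\le\pi_J^2.$$
Summing over the grid bounds the probability in (4.1) by $k^{-B+O(1)}$. A sufficiently large $B$ proves (4.1). ∎

## 5 The Scaling Law for Geometry Transfer

This section determines $\log\mathcal E(n,\varepsilon)$ up to constant factors. All constants, including $\varepsilon_0$, depend only on $\mathcal G$ and $\alpha$. Since $\Phi_d(n,L)\ge\Phi_d(1,L)\to\infty$, constant prefactors can be absorbed into exponents by decreasing $\varepsilon_0$.

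### 5.1 Lower Bound for Every Choice of Training Metrics

Rescaling $g_0$ within $\mathcal G$ moves each positive eigenvalue through an interval. Fix a compact interval $I$ of positive length such that every $x\in I$ belongs to $Z(\tilde g)$ for some constant multiple $\tilde g\in\mathcal G$ of $g_0$.

**Proposition 5.1 (Lower bound).** *For all $g_1,\dots,g_n\in\mathcal G$ and $\varepsilon\le\varepsilon_0$, there are $m\in\mathcal H$ and $x\in I$ with*
$$\sup_Z|F_m|\le\varepsilon,\qquad|F_m(x)|\ge e^{-C\Phi_d(n,L)}.$$

*Proof.* If $n>L$, take $m=(1+\varepsilon)m_\star$. Otherwise put $R=(L/n)^{1/\beta}$, and apply Lemma 3.1 with $W=Z\cap(0,R]$ and $\tau=L/R\le\Phi_d(n,L)$. By (2.2), $N_Z(t)\le Cnt^\beta$. Partial summation gives
$$\sum_{w\in W}\frac1w\le\begin{cases}Cn\log(eR),&d=2,\\ CnR^{\beta-1},&d\ge3,\end{cases}$$
and the right side is $C\Phi_d(n,L)$ in both cases.

The logarithmic singularity of $G$ is integrable, so $|I|^{-1}\int_IG(x,w)\,dx\le C/w$ for all $w\ge\alpha$. Some $x\in I$ therefore satisfies $\sum_WG(x,w)\le C\Phi_d(n,L)$. Substitute this in (3.1). ∎

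### 5.2 Upper Bound for Random Rescalings

**Proposition 5.2 (Upper bound).** *For $n\ge1$ and $\varepsilon\le\varepsilon_0$, there are $g_1,\dots,g_n\in\mathcal G$, at most $L$ of them distinct, with the following property. If $m\in\mathcal H$, $y\ge\alpha$, and $|F_m|\le\varepsilon$ on $Z\cap(0,C\max\{y,L\}]$, then*
$$|F_m(y)|\le e^{-c\Phi_d(n,L)}.$$

*Proof.* By repeating metrics we may assume $n\le L$. Take $g_*$ from Lemma 4.2, and let $Y$ be its set of positive scalar eigenvalues. Fix $\delta\in(0,1]$ such that $e^{-s}g_*\in\mathcal G$ for $0\le s\le\delta$. Let $g_i=e^{-s_i}g_*$, with the $s_i$ independent and uniform on $[0,\delta]$.

*Step 1: random blocks.* Fix a large $T_0\ge\max\{1,\alpha\}$. For $T\ge T_0$, put $Y_T=Y\cap[T,2T]$ and
$$W_T=\{\alpha+e^{s_i}\mu:i\le n,\ \mu\in Y_T\}\subset Z\cap[T,7T].$$
Almost surely $|W_T|=n|Y_T|\asymp nT^\beta$. The shift by $\alpha$ increases $G$ by at most $\log2$. By Lemma 3.7, the points coming from any single metric form a block with a uniform constant.

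Let $X_1=0$. For $i\ge2$, let $X_i$ be the mean of $G(e^{s_i}\mu,e^{s_j}\mu')$ over $j<i$ and $\mu,\mu'\in Y_T$. For all $u,v>0$,
$$e^{G(e^su,v)}\le1+\frac2{|s+\log(u/v)|}.$$
Jensen's inequality therefore gives $\mathbb E[e^{X_i/2}\mid s_1,\dots,s_{i-1}]\le C_0$, with $C_0$ depending only on $\delta$. Hence
$$\mathbb P\Big(\sum_iX_i>A'n\Big)\le C_0^ne^{-A'n/2}\le e^{-3n}$$
for a suitable constant $A'$. Pairs from different metrics contribute at most $2n|Y_T|^2\sum_iX_i+|W_T|^2\log2$ to the pair sum of $W_T$. So, for a fixed $A$, each $W_T$ is an $A$-block with probability at least $1-e^{-3n}$.

*Step 2: choice of scales.* Put $T_j=14^jT_0$. Let $J\ge0$ be the largest integer with $n14^{\beta J}\le L$. By the union bound and Markov's inequality, the following statements hold together with probability at least $1-(n+2)e^{-3n}>0$:

- $W_{T_j}$ is a block for every $J\le j<J+n$;
- $W_{T_j}$ is a block for at least half of the integers $j\in[J/3,2J/3]$.

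Fix such an outcome. For $j\ge J+n$, the metric $g_1$ alone supplies a block with at least $c14^{\beta(J+n)}\ge cL$ points. So there is a block with at least $cL$ points at every scale $T_j$ with $j\ge J$. Apply Lemma 3.4(b) at the least such scale with $T_j\ge y$. This gives
$$|F_m(y)|\le C\exp\big(-cL\min\{1,y/T_J\}\big). \tag{5.1}$$
Since $T_J\asymp(L/n)^{1/\beta}$ and $y\ge\alpha$, the proposition follows for $d\ge3$.

*Step 3: surfaces.* For $d=2$ we have $L/T_J\asymp n$ and $\Phi_2(n,L)\asymp n(J+1)$. Thus (5.1) suffices if $J$ is bounded or $y\ge14^{J/3}$.

In the remaining case, apply Lemma 3.4(a) with $q=|W_{T_j}|$ to each block with $j\in[J/3,2J/3]$. Let $W$ be the union of the resulting sets. Points at different scales have ratio at least two, so $G\le\log3$ for such pairs. For $J$ large, it follows that
$$P(W)+\log|W|\le Cn14^{2J/3}\le CL14^{-J/3}\le L/2.$$
Each of these scales contributes at least $cn$ to $\sum_W1/w$, so the sum is at least $cnJ$. Since $\alpha\le y\le\min W$, Lemma 3.2 completes the estimate. All points used in Steps 2 and 3 lie below $C\max\{y,L\}$. ∎

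### 5.3 Main Transfer Theorem

**Theorem 5.3 (Scaling law).** *Let $d\ge2$, and let $\mathcal G$ and $\mathcal H$ be as in Section 2. There are $c,C,\varepsilon_0>0$ such that, for all $n\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$\exp\big(-C\,\Phi_d(n,\log\tfrac1\varepsilon)\big)\ \le\ \mathcal E(n,\varepsilon)\ \le\ \exp\big(-c\,\Phi_d(n,\log\tfrac1\varepsilon)\big).$$
*The lower bound holds even if the test metric must be a constant multiple of $g_0$. The upper bound holds even if the test metric is arbitrary.*

*Proof.* Proposition 5.1 and the choice of $I$ give the lower bound. Proposition 5.2 bounds $F_m$ on $[\alpha,\infty)$, which contains every test spectrum. ∎

### 5.4 Extension to Noisy Samples and Arbitrary Learners

Now let the true multiplier be an unknown $m\in\mathcal H$. A learner fixes $g_1,\dots,g_n\in\mathcal G$ and makes $S$ queries, possibly adaptively. A query consists of an index $i$ and a forcing $f$ with $\|f\|_{L^2(g_i)}\le1$. The response is $m(\Delta_{H,g_i})f$ plus independent standard Gaussian white noise. The learner returns a map $\widehat{\mathcal S}_{\tilde g}$, of any form, for each $\tilde g\in\mathcal G$. The minimax risk is
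$$\mathcal R(n,S)=\inf_{\text{learners}}\ \sup_{m\in\mathcal H,\ \tilde g\in\mathcal G}\ \mathbb E\sup_{\|f\|_{L^2(\tilde g)}\le1}\big\|\widehat{\mathcal S}_{\tilde g}(f)-m(\Delta_{H,\tilde g})f\big\|_{L^2(\tilde g)}.$$

**Theorem 5.4 (Minimax risk on unseen geometries).** *In this model, $\log(1/\mathcal R(n,S))\asymp\Phi_d(n,\log S)$, uniformly in $n\ge1$ and in all sufficiently large $S$.*

*Proof.* For the lower bound on the risk we use Le Cam's two-point method. Take $m$ and $x$ from Proposition 5.1 with $\varepsilon=\alpha S^{-1/2}$. On each training metric, the operators given by $m$ and $m_\star$ differ by at most $S^{-1/2}$ in norm. The two laws of the data thus have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. On a test metric with $x\in Z(\tilde g)$, the two operators differ by at least $|F_m(x)|/x$. The risk is therefore at least $|F_m(x)|/(4x)$.

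For the upper bound, use the metrics of Proposition 5.2 with $\varepsilon=S^{-1/8}$, and put $T=S^{1/(8d)}\ge L$. By (2.2), at most $CLT^\beta\le S^{1/8}$ points of $Z$ lie below $CT$. Divide the queries equally among these points, using a unit eigenform for each. With probability at least $1-1/S$, every sample mean is within $S^{-1/4}/2$ of the corresponding value of $m$.

From a fixed countable uniformly dense subset of $\mathcal H$, choose the first $\widehat m$ within $S^{-1/4}$ of all the means. If there is none, take $\widehat m=m_\star$. The multiplier $m_1=m_\star+(\widehat m-m)/2$ belongs to $\mathcal H$. On the good event,
$$|F_{m_1}|\le CTS^{-1/4}\le\varepsilon\quad\text{on }Z\cap(0,CT].$$
Proposition 5.2 gives $|\widehat m-m|(\lambda)\le(2/\alpha)e^{-c\Phi_d(n,L)}$ when $\lambda+\alpha\le T$. For larger $\lambda$ the difference is at most $2/T=2e^{-L/d}$. The bad event contributes at most $2/(\alpha S)$. Since $\Phi_d(n,L)\le L$, the claim follows. ∎

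### 5.5 Discussion and Consequences

(i) *Number of geometries.* The ratio $\Phi_d/L$ depends only on $n/L$ and tends to zero with it. A guarantee $\mathcal E\le\varepsilon^\gamma$ therefore requires $n\ge c_\gamma\log(1/\varepsilon)$. Conversely, $n\ge\log(1/\varepsilon)$ suffices for some $\gamma>0$. In the same way, about $\log S$ geometries are necessary and sufficient for a polynomial statistical rate.

(ii) *The perturbation term.* Train on $g_0$ alone, and take $m$ from the proof of Proposition 5.1. Let $\lambda_1$ be a positive eigenvalue of $\Delta_{H,g_0}$. For small $\delta>0$, the point $\alpha+\lambda_1/(1+\delta)$ is at distance $\asymp\delta$ from one point of $Z$ and is bounded away from the others. Then (3.1) gives
$$\operatorname{Err}_{g_0}(m)\le\varepsilon,\qquad\operatorname{Err}_{(1+\delta)g_0}(m)\ge\delta\,e^{-C\Phi_d(1,L)}.$$
So the coefficient of $\|g-\tilde g\|$ in a bound on the test error cannot be made polynomially small in the training error.

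(iii) *Truncation and larger classes.* The bad test eigenvalue lies in the fixed interval $I$. The lower bounds therefore hold in every Sobolev operator norm and for every class containing $\mathcal H$. They also hold for the truncated layers $m(\Delta_H)\Pi_{\le\Lambda}$ of GINO. With $\Lambda\ge\varepsilon^{-2/\gamma}$, the truncated examples have training error $O(\varepsilon)$ in $H^{s-1+\gamma}\to H^{s+1}$, and their values on $I$ are unchanged.

## 6 Exact Rates for Fixed Training Geometries

We now fix the training and test metrics and let $\varepsilon\to0$. The rate is decided by the density of distinct training eigenvalues.

### 6.1 Identifiability and Leading Constants

**Theorem 6.1 (Exact transfer rates).** *Fix finitely many training metrics, with combined spectrum $Z$, and a test metric $\tilde g$ with $Z(\tilde g)\not\subset Z$. Put $x=\min(Z(\tilde g)\setminus Z)$ and $\omega=\omega(Z,\tilde g;\varepsilon)$. As $\varepsilon\to0$, the following hold.*

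*(a) $\omega\to0$ if and only if $\sum_{z\in Z}1/z=\infty$.*

*(b) If the only training metric is the identity metric on $\mathbb T^2$, then*
$$\log(1/\omega)\sim4K\,x\sqrt{\log L},$$
*where $K=0.7642\ldots$ is the Landau–Ramanujan constant.*

*(c) If $d=2$ and $Z$ is $\kappa$-regular, then $\log(1/\omega)\sim2\kappa x\log L$.*

*(d) If $d\ge3$ and $Z$ is $\kappa$-regular, then*
$$\log(1/\omega)\sim\frac{2d\,(\kappa\ell_d)^{2/d}}{\pi(d-2)}\,x\,L^{1-2/d},\qquad\ell_d=\pi^{3/2}\,\frac{\Gamma((d+2)/4)}{\Gamma(d/4)}.$$

*Proof of (a)–(c).* Let $\Sigma(t)=\sum_{z\in Z,\,z\le t}1/z$. Apply Lemma 3.1 with $R=L$. Since $x\notin Z$ and $G(x,z)=2x/z+O(z^{-3})$, we obtain
$$\log(1/\omega)\le(2x+o(1))\Sigma(L)+O(1). \tag{6.1}$$
Hence $\omega$ stays bounded away from zero if the series converges.

Suppose the series diverges. Lemma 3.5 makes $|F_m|$ uniformly small on $[Y,\infty)$ once $Y$ and $L$ are large. Fix such a $Y$, and choose a finite $W\subset Z\cap[Y,\infty)$ with $\sum_W1/w$ as large as desired. As $\varepsilon\to0$, Lemma 3.2 makes $|F_m|$ uniformly small on $[\alpha,Y]$. This proves (a).

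In case (b), $Z-\alpha$ is the set of sums of two squares. Its counting function is asymptotic to $Kt/\sqrt{\log t}$ (Landau, 1908), so $\Sigma(t)\sim2K\sqrt{\log t}$. In case (c), $\Sigma(t)\sim\kappa\log t$. Thus (6.1) gives one inequality in both cases.

For the other, test points in $Z$ contribute at most $\varepsilon$. By Lemma 3.5, test points $y\ge\log^4L$ contribute at most $Ce^{-c\log^2L}$. For $x\le y\le\log^4L$, take
$$W=Z\cap[\log^4L,\ L/\log^2L].$$
Then $\sum_W1/w\sim\Sigma(L)$. In case (b), distinct points are at least one apart, so $P(W)=O(L/\log L)$. In case (c), use (3.2) with $h=1$, together with $G(z,v)\le\log3$ for $v\ge2z$, to get $P(W)=O(L/\log^2L)$. Lemma 3.2 now gives
$$\log(1/\omega)\ge\big(2(1-\theta)x-o(1)\big)\Sigma(L)$$
for each fixed $\theta\in(0,1)$. ∎

### 6.2 The Extremal Distribution of Zeros for $d\ge3$

For $d\ge3$, the largest zeros contribute at leading order, so their placement matters. The optimal distribution is a constrained equilibrium measure in the sense of Rakhmanov (1996). We construct it as a superposition of unconstrained ones, following the idea of Buyarov and Rakhmanov (1999).

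**Lemma 6.2 (Extremal density).** *Let $d\ge3$. There is a measure $\nu$ on $(0,\infty)$ with bounded density $p$ such that:*

1. *$p(u)\le\beta u^{\beta-1}$, with equality for $u\le1$, and $p(u)=O(1/u)$ at infinity;*
2. *$\int G(u,v)\,d\nu(v)\le\ell_d$, with equality for $u\ge1$;*
3. *$2\int u^{-1}d\nu(u)=D_d:=2d\,\ell_d/(\pi(d-2))$.*

*Proof.* For $s>0$ we have the classical identity
$$\frac1\pi\int_s^\infty\frac{G(u,v)\,dv}{\sqrt{v^2-s^2}}=\arcsin\min\{u/s,1\}. \tag{6.2}$$
To check it, substitute $v=s/\sin\varphi$ and put $k=u/s$. The left side is continuous in $k$ and vanishes at zero. Its derivative is $\frac2\pi\,\mathrm{p.v.}\int_0^{\pi/2}(1-k^2\sin^2\varphi)^{-1}d\varphi$. This equals $(1-k^2)^{-1/2}$ for $k<1$ and zero for $k>1$.

Put $I_\beta=\int_0^{\pi/2}\sin^{\beta-1}\varphi\,d\varphi$, so that $\ell_d=\pi^2/(2I_\beta)$. Define
$$p(u)=\frac\beta{I_\beta}\int_0^{\min\{u,1\}}\frac{s^{\beta-1}\,ds}{\sqrt{u^2-s^2}}.$$
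The substitution $s=u\sin\varphi$ gives property 1. Fubini's theorem and (6.2) give property 2. Property 3 follows from $\int_s^\infty u^{-1}(u^2-s^2)^{-1/2}du=\pi/(2s)$. ∎

*Proof of Theorem 6.1(d).* Write $\mathcal N=\kappa R^\beta$. When $\mathcal N\ell_d=L$, the claimed rate equals $xD_d\mathcal N/R$. Fix $\theta\in(0,1)$, which will tend to zero at the end. For $0<h\le1$ we use the continuous kernel
$$G_h(u,v)=\log\frac{u+v}{\max\{|u-v|,hu\}},\qquad0\le G_h\le G.$$

*Upper bound on $\omega$.* Choose $R$ so that $\mathcal N\ell_d=(1-\theta)L$. The measures $\mathcal N^{-1}\sum_{z\in Z}\delta_{z/R}$ converge on bounded intervals to $\beta u^{\beta-1}du$, which dominates $\nu$. We can therefore select $W\subset Z\cap[\theta R,R/\theta]$ with
$$\mathcal N^{-1}\sum_{w\in W}\delta_{w/R}\ \longrightarrow\ \nu|_{[\theta,1/\theta]}\quad\text{weakly}.$$
To do so, keep the required proportion of points in each cell of a partition whose mesh tends to zero slowly.

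Weak convergence and property 2 give $\sum_{v\in W}G_h(w,v)\le(\ell_d+o(1))\mathcal N$, uniformly for $w\in W$. By (3.2), replacing $G_h$ by $G$ for $v\ne w$ adds at most $C_\theta(h\log(e/h)+o(1))\mathcal N$. Letting $h\to0$ yields $P(W)\le(1-\theta+o(1))L$.

For $x\le y\le\theta R$, Lemma 3.2 now gives
$$|F_m(y)|\le\frac1\theta\exp\Big(-(1-\theta-o(1))\frac{2x\mathcal N}R\int_\theta^{1/\theta}\frac{d\nu}u\Big)+\frac{e^{-\theta L/2}}\theta.$$
For $y\ge\theta R$, Lemmas 3.7 and 3.4(b) give $|F_m(y)|\le Ce^{-c_\theta L}$. Test points below $x$ lie in $Z$. Since $\mathcal N/R=o(L)$, letting $\theta\to0$ proves the required upper bound on $\omega$.

*Lower bound on $\omega$.* Choose $R$ so that $\mathcal N\ell_d=(1+\theta)L$, and fix a large $A\ge\max\{4,\theta^{-2}\}$. Let $W$ consist of $Z\cap(0,R]$ and additional points in $(R,AR]$, chosen so that
$$\mathcal N^{-1}\sum_{w\in W}\delta_{w/R}\ \longrightarrow\ \nu|_{[0,A]}\quad\text{weakly}.$$
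This is possible by property 1.

For $1\le u\le\sqrt A$, we have $\int_A^\infty G(u,v)\,d\nu(v)=O(A^{-1/2})$. Since $p$ is bounded, $\int(G-G_h)(u,v)\,d\nu(v)\to0$ uniformly in this range as $h\to0$. Weak convergence and property 2 therefore give
$$\inf_{R\le z\le\sqrt AR}\ \sum_{w\in W}G(z,w)\ge\big(\ell_d-O(A^{-1/2})-o(1)\big)\mathcal N\ge L,$$
provided $A$ is large and $\varepsilon$ is small.

Apply Lemma 3.1 with $\tau=L/(\sqrt AR)\le\theta L/R$. The residual vanishes on $Z\cap(0,R]$ and has modulus at most $\varepsilon$ on $[R,\infty)$. By partial summation below $R$ and weak convergence above $R$, we have $2\sum_W1/w\sim D_d\mathcal N/R$. Evaluating (3.1) at $x$ gives
$$\log(1/\omega)\le\theta xL/R+(1+o(1))\,xD_d\mathcal N/R.$$
Let $\theta\to0$. ∎

**Discussion.** The 1-form eigenvalues of the unit sphere $S^d$ are $k(k+d-1)$ and $(k+1)(k+d-2)$ for $k\ge1$ (Ikeda and Taniguchi, 1978). The series in (a) thus converges for any finite collection of round spheres. By Lemma 4.1, part (d) applies to almost every flat torus of dimension at least three. For a single training surface, the results are as follows.

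| Training surface | Worst-case test error $\omega$ |
|---|---|
| Round sphere | bounded away from zero |
| Square torus | $\exp\big(-(4Kx+o(1))\sqrt{\log\log(1/\varepsilon)}\big)$ |
| Almost every flat torus | $(\log(1/\varepsilon))^{-x\operatorname{Area}/(8\pi)+o(1)}$ |
| Metrics of Lemma 4.2, which are dense on every surface | $(\log(1/\varepsilon))^{-x\operatorname{Area}/(2\pi)+o(1)}$ |

## 7 Examples: Minimum-Norm Training

The preceding lower bounds use adversarial multipliers. This section shows that the same spectral sum controls a standard training procedure.

Fix $0\le\varrho<\alpha$, with $\varrho>0$ if $\mathcal M$ has nonzero harmonic 1-forms. Train the density $a$ in $L^2(e^{2\varrho t}dt)$, without the constraint of Definition 2.1. Let $Y_\Lambda\neq\emptyset$ be the set of distinct training eigenvalues of $\Delta_H$ up to $\Lambda$. Gradient flow from $a=0$, on a least-squares loss with positive weights on $Y_\Lambda$, converges to the minimum-norm density whose multiplier equals $m_\star$ on $Y_\Lambda$. Call this multiplier $\widehat m_\Lambda$. Its error is an instance of the classical formula for rational interpolation with fixed poles (Walsh, 1935).

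**Proposition 7.1 (Exact error of the trained multiplier).** *For $\lambda>0$,*
$$1-(\lambda+\alpha)\widehat m_\Lambda(\lambda)=\prod_{\mu\in Y_\Lambda}\frac{(\mu-\lambda)(\mu+2\varrho-\alpha)}{(\mu+\lambda+2\varrho)(\mu+\alpha)}. \tag{7.1}$$

*Proof.* Evaluation at $\mu$ is represented by the density $e^{-(\mu+2\varrho)t}$. Hence $\widehat m_\Lambda(\lambda)=\sum_\mu c_\mu/(\lambda+\mu+2\varrho)$, and interpolation determines the coefficients uniquely. If $\alpha-2\varrho\in Y_\Lambda$, then $\widehat m_\Lambda=m_\star$ and both sides vanish. Otherwise, the left side is a polynomial of degree at most $|Y_\Lambda|$ divided by $\prod_\mu(\lambda+\mu+2\varrho)$. It vanishes on $Y_\Lambda$ and equals one at $\lambda=-\alpha$. These conditions determine it. ∎

Suppose that neither $\lambda$ nor $\alpha-2\varrho$ is a training eigenvalue. Each factor in (7.1) is then nonzero and equals $1-2(\lambda+\alpha)/\mu+O(\mu^{-2})$ for large $\mu$.

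**Square torus.** The relative error on the new eigenvalue $\lambda$ is
$$\exp\big(-(4K+o(1))(\lambda+\alpha)\sqrt{\log\Lambda}\big).$$
This decays more slowly than every power of $\Lambda$. On the training torus, the same truncated layer has error $O(\Lambda^{-\gamma/2})$ in $H^{s-1+\gamma}\to H^{s+1}$ for every $\gamma>0$.

**Round sphere.** Train on the unit sphere $S^2$ with $\alpha=1/4$ and $\varrho=0$. The sphere of radius $\sqrt2$ has lowest eigenvalue $\lambda=1$. There, (7.1) decreases with $\Lambda$ to
$$\prod_{k\ge1}\frac{k^2+k-1}{k^2+k+1}\cdot\frac{k^2+k-\frac14}{k^2+k+\frac14}=\frac{\cos(\pi\sqrt5/2)\cos(\pi/\sqrt2)}{\cosh(\pi\sqrt3/2)}\approx0.074,$$
by the product formula for the cosine. The training loss is zero, yet the relative error on the larger sphere exceeds 7% at every cutoff.

## 8 Conclusion

For linear layers with bounded heat-kernel multipliers, training error $\varepsilon$ on $n$ well-chosen geometries guarantees test error $\exp(-\Theta(\Phi_d(n,\log(1/\varepsilon))))$, and no better. With Gaussian noise, the same exponent is optimal among all learners. Smoothness of the multiplier does not remove the obstruction. Symmetric benchmarks such as the square torus and the round sphere make it worse, because repeated eigenvalues reveal no new values of the multiplier.

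The upper bounds use the a priori constraint defining $\mathcal H$, and we have not proved analogues for deep nonlinear networks. The rates are asymptotic and do not predict the errors of the particular Chebyshev networks trained by Cheng (2026). They show that any polynomial transfer guarantee covering $\mathcal H$ needs a number of training geometries that grows with the accuracy.
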